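# Stability of signed threshold networks under overlapping update blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed graph is stable for an update scheme if, whatever the thresholds, the threshold network it carries has only fixed points as attractors. Goles, Montealegre, Ríos-Wilson and Sené proved that this holds when every induced subgraph of every block has negative stability index. For disjoint blocks, their condition is also necessary. We ask what replaces it when the blocks overlap.

We first show that the condition is then far from necessary. For each $n$, a single periodic scheme of length $2^{O(n^2)}$ never omits a node twice in a row, and yet stabilizes all $n$-node signed graphs without negative loops. We then show that deciding stability for a given scheme is PSPACE-complete. This holds for graphs of maximum degree three, with positive loops on some nodes, under schemes with three blocks that update each node twice. With no bound on the number of updates, it also holds when every node has a positive loop and every block has at most three nodes. That block size is optimal.

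**Keywords:** threshold networks, signed graphs, stability index, periodic update schemes, PSPACE-completeness

## 1. Introduction

Threshold networks go back to the formal neurons of McCulloch and Pitts [1]. In the version considered here, the nodes of an undirected graph hold states in $\{-1,+1\}$, and each edge has a sign. When a node is updated, it compares the signed sum of the states around it with its threshold. If all nodes are updated together, every attractor has period one or two [2].

A periodic update scheme is a list of sets of nodes, called blocks, which are updated in turn. Such schemes make the dynamics much richer. Prediction in majority networks is PSPACE-complete even when the blocks are disjoint [3], and periodic schemes let symmetric networks simulate directed ones [4]. Several questions about attractors are PSPACE-complete for general Boolean networks under block-parallel schemes, which describe exponentially long lists of blocks [5]. In all these results, the reduction chooses the local rules.

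Stability is a different kind of property, because it must hold for *every* choice of thresholds. Extending work of Goles and Ruz [6] on unsigned graphs, Goles, Montealegre, Ríos-Wilson and Sené [7] introduced the stability index of a signed graph and used it to characterize stability under parallel updates. For periodic schemes they gave a sufficient condition, which looks at each block separately. They also proposed describing stability for small blocks by forbidden subgraphs. Problems that quantify over all local rules on a given digraph are studied in [8, 9], but the rules there are not restricted to symmetric threshold functions.

For disjoint blocks, the condition of [7] is exact. We ask what characterizes stability when a node may belong to several blocks. To our knowledge, this has not been studied. We show that overlap can stabilize every signed graph without negative loops, even if each node is updated at least every second step. We also show that no polynomial-time criterion exists unless $\mathrm P=\mathrm{PSPACE}$. Hardness appears with two updates per node. For graphs with a positive loop on every node, which is the setting of [7, Section 5.2], it appears with blocks of size three.

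The main difficulty is the quantifier over thresholds. Thresholds can freeze any set of nodes and alter any gate, so a network that merely simulates a computation may well oscillate for unrelated reasons. We build networks in which every persistent oscillation, under any thresholds, carries out the intended computation.

### 1.1. Structure of the article

Section 2 contains the definitions and the problem from which we reduce. Section 3 constructs a stabilizing scheme with large blocks. Section 4 proves hardness for two updates per node and identifies a tractable case governed by directed cycles. Section 5 proves hardness for small blocks, with the optimal block size in three classes of graphs. Section 6 lists open questions.

## 2. Preliminaries

**Signed graphs and threshold networks.** A signed graph $(G,w)$ on a set $V$ of $n$ nodes is given by a symmetric matrix $W=(w_{uv})$ with entries in $\{-1,0,1\}$. Nonzero diagonal entries are loops, and they do not count towards degrees. Fix a threshold vector $b\in\mathbb Z^V$. A node $v$ is *unhappy* in a configuration $x\in\{-1,1\}^V$ if $x_v(Wx-b)_v<0$. Updating a set $I\subseteq V$ flips all unhappy nodes of $I$ at once. Ties preserve the state, as in [7]. Truncating the thresholds to $[-n-1,n+1]$ does not change the dynamics.

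**Update schemes and stability.** A *scheme* is a list $\mu=(I_1,\dots,I_\ell)$ of blocks covering $V$. It is *block-sequential* if the blocks are disjoint. A *step* updates one block, and the blocks are used cyclically. A *trajectory* records the configuration after every step, and $F_\mu$ is the map given by one pass through the list.

The graph is *stable for $\mu$* if, for every $b$, every periodic point of $F_\mu$ is fixed. It is *strongly stable for $\mu$* if, for every $b$, every trajectory is eventually constant. A trajectory starting at a periodic point of $F_\mu$ is called *periodic*, and we index it by $\mathbb Z$. Strong stability says that all periodic trajectories are constant, and it implies stability.

**Energy and stability index.** We use the classical energy $L(x)=-\frac12x^TWx+b^Tx$. If a step takes $x$ to $x+2\eta$, then $\eta_v(Wx-b)_v\ge1$ at every flipping node. Hence
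$$
L(x+2\eta)-L(x)=-2\eta^T(Wx-b)-2\eta^TW\eta\;\le\;-2\,\eta^T(W+\mathrm{Id})\,\eta. \tag{1}
$$
Equality holds exactly when $\eta_v(Wx-b)_v=1$ at every flipping node.

By [7, Lemma 3], the stability index is
$$
\mathcal S(G,w)=-\min_{\eta\in\{-1,1\}^V}\eta^T(W+\mathrm{Id})\,\eta .
$$
We say that the *index condition* holds if every nonempty induced subgraph of every block has negative index.

**Proposition 1** ([7, Theorems 3 and 4]). *The index condition implies stability for $\mu$. For the parallel scheme $\mu=(V)$, it is also necessary.*

Necessity extends to block-sequential schemes. Freeze all nodes outside an offending block, and absorb their influence into the thresholds of that block. Then $F_\mu$ acts on the block as one parallel step.

**The decision problem.** STABILITY takes $(G,w)$ and the explicit list $\mu$, and asks whether $(G,w)$ is stable for $\mu$. It belongs to PSPACE: enumerate all truncated thresholds and all configurations, iterate $F_\mu$ for $2^n$ passes, and inspect one more pass. The same algorithm tests strong stability.

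Both of our reductions start from the following lemma. Its proof uses the Euler tour of Lange, McKenzie and Tapp [10].

**Lemma 1.** *Suppose we are given Boolean circuits for a permutation $\Pi$ of $\{0,1\}^d$ without fixed points, for $\Pi^{-1}$, and for a set $A\subseteq\{0,1\}^d$. It is PSPACE-hard to decide whether some orbit of $\Pi$ lies inside $A$.*

*Proof.* Take a polynomial-space machine that always halts and has a unique rejecting configuration, and fix its input. Encode configurations in $\mathbb Z_N$, where $N$ is a power of two. Join each non-halting configuration to its successor. The component $T$ of the initial configuration $u_0$ is a tree, and it contains the rejecting configuration exactly when the machine rejects.

Define a permutation of $\mathbb Z_N^2$ by $\pi(u,v)=(v,u+1)$ if $uv$ is an edge, and $\pi(u,v)=(u,v+1)$ otherwise. The orbit of $e_0=(u_0,0)$ is an Euler tour of $T$. Its first coordinates are therefore exactly the vertices of $T$.

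Add a clock $c\in\{0,\dots,2N^2-1\}$. Let $\Pi$ increment $c$ cyclically, while applying $\pi$ if $c<N^2$ and $\pi^{-1}$ otherwise. Let $A$ consist of the pairs $(e,c)$ such that the first coordinate of $e$ is not rejecting, and $e=e_0$ if $c=0$. Only the orbit of $(e_0,0)$ can lie in $A$. This orbit covers the tour and then retraces it, so it lies in $A$ exactly when the machine accepts. ∎

Each reduction will produce an unstable instance if such an orbit exists, and a strongly stable instance otherwise. As PSPACE is closed under complement, this proves hardness for both notions of stability.

## 3. Stability for update schemes with large blocks

Consider the complete graph with negative edges and positive loops. Any three nodes induce a subgraph of index $0$, so the index condition allows only two nodes per block. Overlapping blocks can be much larger.

**Theorem 1.** *For every $n$ there is a scheme $\mu$ on $n$ nodes, of length $2^{O(n^2)}$, such that:*

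1. *any two cyclically consecutive blocks cover $V$;*
2. *every signed graph on $V$ without negative loops is strongly stable for $\mu$.*

We first treat a single network and a single configuration.

**Lemma 2.** *In a threshold network without negative loops, every configuration can be brought to one with no unhappy node by a sequence of $O(n^2)$ blocks, any two consecutive ones of which cover $V$.*

*Proof.* Let $U(x)$ be the set of unhappy nodes of $x$, and suppose it is nonempty. Choose $x'$ minimizing $L$ among the configurations that agree with $x$ outside $U(x)$. Let $R$ be the set of nodes of $U(x)$ on which $x'$ and $x$ agree. Updating $V\setminus R$ takes $x$ to $x'$.

By (1), flipping one unhappy node lowers $L$ by at least $2$. The minimality of $x'$ therefore gives
$$
L(x')\le L(x)-2\qquad\text{and}\qquad U(x')\cap U(x)=\emptyset .
$$
Repeat the construction from $x'$. Consecutive omitted sets are disjoint. With truncated thresholds we have $|L|=O(n^2)$, which bounds the number of steps. ∎

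*Proof of Theorem 1.* We concatenate sequences, as in the usual construction of synchronizing words. There are $2^{O(n^2)}$ triples formed by a signed graph without negative loops, a truncated threshold vector and an initial configuration. Start with the list $(V)$ and treat the triples in turn. For each one, compute the configuration reached under the current list, append the sequence that Lemma 2 gives for it, and append $V$.

The final list satisfies the first property. A configuration with no unhappy node never changes, so every trajectory is constant after one pass. ∎

## 4. Stability with two updates per node

If each node is updated once and the blocks have bounded size, Proposition 1 decides stability in polynomial time. A second update makes the problem as hard as in general.

**Theorem 2.** *STABILITY is PSPACE-complete for signed graphs of maximum degree three without negative loops, and schemes in which each node lies in exactly two blocks. In addition, one may require either that there are only three blocks, or that every block has at most four nodes.*

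### 4.1. Pulses

Suppose that $V$ is partitioned into $V_0,V_1,V_2$, with no edges other than loops inside a part. Indices are taken modulo $3$. Orient the edges from $V_t$ to $V_{t+1}$, and consider the scheme
$$
\mu_3=(V_0\cup V_1,\;V_1\cup V_2,\;V_2\cup V_0).
$$
Call the graph *admissible* if it has no negative loops and every looped node $g$ satisfies the following:

- $g$ has exactly two in-neighbors and exactly one out-neighbor $g^+$;
- $g^+$ has no loop, and has in-degree and out-degree one.

Step $t$ takes $x^t$ to $x^{t+1}$ by updating $V_t\cup V_{t+1}$. A node $v\in V_t$ has a *first update* at step $t-1$ and a *second update* at step $t$. Its *pulse* is
$$
y_v^t=\tfrac12\,(x_v^t-x_v^{t+1})\in\{-1,0,1\}.
$$
Pulses obey a rule in which the thresholds do not appear.

**Lemma 3.** *Consider a periodic trajectory of an admissible graph under $\mu_3$, with arbitrary thresholds. If $v\in V_t$ and $y_v^t\ne0$, then*
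$$
y_v^t\sum_{u\to v}w_{uv}\,y_u^{t-1}\;\ge\;1+w_{vv}. \tag{2}
$$
*If all pulses vanish, the trajectory is constant.*

*Proof.* Put $h_v(x)=\sum_{u\ne v}w_{uv}x_u-b_v$. Then $v$ is unhappy exactly when $x_vh_v(x)\le-1-w_{vv}$.

Say that $v\in V_t$ *shifts* at time $t$ if it flips in exactly one of the steps $t-1$ and $t$. The *gain* of this shift is $x_v^{t+1}h_v(x^t)$. Let $r^t$ agree with $x^{t-1}$ on $V_t$ and with $x^t$ elsewhere. Then $r^{t+1}$ is obtained from $r^t$ by flipping the nodes that shift at time $t$. These nodes are pairwise nonadjacent, so
$$
L(r^t)-L(r^{t+1})=2\cdot(\text{sum of the gains at time }t). \tag{3}
$$
A shift made at the second update has positive gain. A shift made at the first update has gain at least $-w_{vv}$, because $v$ is not unhappy in $x^t$.

Call a node *bad* if one of its shifts has negative gain. We show that there are no bad nodes.

Let $g$ be bad. It has a loop, and at some first update it makes a shift of gain $-1$. Thus $h_g$ takes odd values. By periodicity, $g$ flips in both directions, so $h_g$ takes a value at least $3$ and a value at most $-3$. Since $g$ has degree three, $b_g=0$. Call an edge $uv$ *violated* if $w_{uv}x_ux_v=-1$. Then $g$ flips only when its three edges are violated.

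It follows that $g^+$ takes both states, so $|b_{g^+}|\le1$. Suppose $b_{g^+}=0$. Then $g^+$ also flips only when $gg^+$ is violated. But this edge is not violated just after $g$ flips at a first update, since $g^+$ is not updated in that step. Neither end could ever flip again, contradicting periodicity. Hence $b_{g^+}=\pm1$.

Define a new energy $L'$ by multiplying $w_{gg^+}$ and $b_{g^+}$ by $3$, for every bad $g$. Along the same trajectory, (3) holds for $L'$ with correspondingly modified gains. Only two kinds of gains change.

- When a bad node $g$ shifts at time $t$, its new state is $w_{gg^+}x^t_{g^+}$, because both of its updates see the same state of $g^+$. Its modified gain is at least $3-2>0$.
- At $g^+$, the quantity $h_{g^+}=s_1+s_2-b_{g^+}$, with $s_1,s_2\in\{-1,1\}$, becomes $3s_1+s_2-3b_{g^+}$. These have the same sign because $b_{g^+}=\pm1$. As $g^+$ has no loop, its gains remain nonnegative.

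So $L'(r^t)$ never increases, and it decreases whenever a bad node shifts. By periodicity, there are no bad nodes.

Now (3) and periodicity show that all gains are zero. In particular, no shift is made at a second update. If $y=y_v^t\ne0$, then $v$ therefore flips at both updates, which gives
$$
y\,h_v(x^{t-1})\ge1+w_{vv},\qquad y\,h_v(x^t)\le-1-w_{vv}.
$$
The out-neighbors of $v$ are not updated at step $t-1$, so $h_v(x^{t-1})-h_v(x^t)=2\sum_{u\to v}w_{uv}y_u^{t-1}$. Subtracting the two inequalities yields (2).

Finally, if all pulses vanish, only nodes of $V_{t+1}$ flip at step $t$. They are pairwise nonadjacent, so by (1) every change lowers $L$. Periodicity excludes any change. ∎

### 4.2. The reduction

*Proof of Theorem 2.* Take $\Pi$ and $A$ from Lemma 1. Encode $z\in\{0,1\}^d$ by $(p,q)=(z,\bar z)$. By De Morgan's laws, there are polynomial-size monotone circuits $\Pi_i^+$, $\Pi_i^-$ and $A^+$, without constants, that compute $\Pi(z)_i$, its complement and the indicator of $A$ from this encoding. Add an input $\tau$, and form the monotone circuit $C$ with outputs
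$$
\tau'=\tau\wedge A^+\wedge\bigwedge_i(p_i\vee q_i),\qquad p_i'=\tau\wedge\Pi_i^+,\qquad q_i'=\tau\wedge\Pi_i^-.
$$

By inserting COPY gates, arrange $C$ in layers $0,\dots,D-1$, with wires only between consecutive layers, so that:

- $D\ge6$ is a multiple of $3$;
- the inputs form layer $0$ and have fan-out one;
- the outputs form layer $D-1$ and are COPY gates;
- every AND or OR gate is binary and feeds a single COPY gate, which has fan-out one and is not an output;
- every COPY gate has fan-out at most two, and those of fan-out two feed only COPY gates.

Turn inputs and gates into nodes and wires into positive edges. Put a positive loop on each AND gate. Close the circuit with the positive edges $\tau'\to\tau$, $p_i'\to p_i$ and $q_i'\to q_i$, and the *negative* edges $q_i'\to p_i$. Let $V_t$ be the union of the layers congruent to $t$ modulo $3$. The resulting graph is admissible and has maximum degree three.

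*An orbit inside $A$ gives instability.* Choose $b$ so that $h_v(-\mathbf 1)=-1-w_{vv}$ for all $v$. Call a node *on* if its state is $+1$. Suppose that, before step $t$, all nodes that are on lie in layer $t\bmod D$. This step turns them off. It turns on exactly those nodes $v$ of the next layer for which
$$
\sum_{u\to v,\ u\text{ on}}w_{uv}\ge1+w_{vv}.
$$
So the gates are evaluated correctly, and the closing edges copy valid encodings.

Start with $\tau$ on and with the encoding of a point of the orbit in layer $0$, all other nodes being off. At every time $t$, the nodes that are on form a nonempty subset of layer $t\bmod D$. Since $D\ge6$, we never have $x^{t+3}=x^t$. The graph is unstable.

*Any oscillation gives an orbit inside $A$.* Consider a non-constant periodic trajectory with arbitrary thresholds. By Lemma 3, some pulse is nonzero. Translating time by a multiple of $3$, we may assume that it occurs in some layer $j$ at time $j$.

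We follow only the pulses of layer $t\bmod D$ at time $t$. By (2), one of them is nonzero for every $t\le j$, and hence, by periodicity, for every $t$. Divide time into *rounds* of $D$ steps beginning at layer $0$. Each node then has one pulse per round.

By (2), a nonzero pulse at a COPY or OR gate equals the pulse of at least one of its inputs. A nonzero pulse at an AND gate equals the pulses of both inputs. Hence a nonzero pulse at an output of $C$ equals the pulse of $\tau$ in that round. It follows that $\tau$ has a nonzero pulse in every round. Applying (2) to $\tau'\to\tau$ shows that $\tau$ and $\tau'$ have the same pulse $\sigma$ in all rounds. All outputs therefore have pulses in $\{0,\sigma\}$.

Call a node *true* in a round if its pulse is $\sigma$. By monotonicity, an output can be true only if $C$ evaluates it to true on the truth values of layer $0$. Moreover, (2) applied to the closing edges shows that:

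- if $q_i$ is true, then $q_i'$ was true in the previous round;
- if $p_i$ is true, then $p_i'$ was true and $q_i'$ was not true in the previous round.

So $p_i$ and $q_i$ are never both true. Since $\tau'$ is true in every round, exactly one of them is true, and layer $0$ encodes a point $z\in A$. The two implications also force the point encoded in the next round to be $\Pi(z)$. Thus an orbit of $\Pi$ lies in $A$.

This proves the theorem for three blocks. Each connected component of a block is a path on at most four nodes, possibly with loops. Updating the components one after another has the same effect as updating the block. This replacement preserves stability, strong stability and the number of updates per node, and it gives the second variant. ∎

### 4.3. Loopless graphs without ties

The loops on the AND gates are what forces two pulses to arrive together. Without loops and ties, Lemma 3 gives an exact criterion. Call $b$ *tie-free* if $b_v\not\equiv\deg v\pmod 2$ for all $v$. A cycle is *positive* if the product of its signs is $+1$.

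**Proposition 2.** *Let $(G,w)$ be loopless, and partitioned and oriented as in Section 4.1. All trajectories under $\mu_3$ are eventually constant, for all tie-free thresholds, if and only if there is no positive directed cycle.*

*Proof.* Take a non-constant periodic trajectory with tie-free thresholds. Gains are odd, but the proof of Lemma 3 shows that they are zero. So no node shifts, $r^t$ is a constant $r$, and every nonzero pulse of $v$ equals $-r_v$. By (2), every node $v$ that pulses has an in-neighbor $u$ that pulses and satisfies $w_{uv}r_ur_v=1$. Following these edges backwards gives a positive directed cycle.

Conversely, let $Z$ be a shortest positive directed cycle. Choose a configuration $r$ with $w_{uv}r_ur_v=1$ on the edges of $Z$. Every chord has $w_{uv}r_ur_v=-1$, since otherwise it would close a shorter positive directed cycle. Choose thresholds so that $r_vh_v(r)$ is $1$ on $Z$ and $3$ elsewhere. These thresholds are tie-free. Start from $r$ with one node of $Z\cap V_0$ flipped. At each step, the flipped node returns to its value in $r$, and the only other node to flip is its successor on $Z$. ∎

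**Remark 1.** Subdividing each positive edge turns positive directed cycles into even ones. The criterion of Proposition 2 can therefore be tested in polynomial time [11, 12].

## 5. Stability for small overlapping blocks

We now turn to the graphs with a positive loop on every node that are studied in [6, 7], and to loopless graphs. In this section, the number of updates per node is not bounded.

**Theorem 3.** *STABILITY is PSPACE-complete in each of the following cases:*

- *(a) every node has a positive loop, and blocks have at most three nodes;*
- *(b) every node has a positive loop, all edges are positive, and blocks have at most four nodes;*
- *(c) there are no loops, and blocks have at most two nodes.*

*In each case, lowering the bound on the block size by one makes every instance stable.*

The last assertion follows from Proposition 1, because $W+\mathrm{Id}$ is positive definite on every smaller block. For hardness, we use blocks of index zero to build a reversible machine, and we make the machine test its own thresholds.

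### 5.1. Cells and toggles

Fix a signed graph $H$, a vector $\gamma$ and two symmetric matrices $M_1,M_2$ as follows.

| Case | $H$ | $\gamma$ | $M_1$ | $M_2$ |
|---|---|---|---|---|
| (a) | triangle, negative edges, positive loops | $(1,1,1)$ | $-\mathrm{Id}$ | $\mathrm{Id}-\mathbf 1\mathbf 1^T$ |
| (b) | $C_4$, positive edges, positive loops | $(1,-1,1,-1)$ | adjacency matrix of a perfect matching of $C_4$ | adjacency matrix of $C_4$ |
| (c) | one negative edge, no loops | $(1,1)$ | $-\mathrm{Id}$ | $-\mathbf 1\mathbf 1^T$ |

In each case, $W_H+\mathrm{Id}$ is positive semidefinite with kernel spanned by $\gamma$. Also, $M_k\gamma=-k\gamma$ for $k=1,2$.

A *machine* consists of bits $z_i\in\{0,1\}$, symmetric couplings $J_{ij}\in\{0,1,2\}$ with $J_{ii}=0$, and a finite program that is repeated forever. Given integer parameters $\theta_i$, put
$$
\phi_i=\sum_jJ_{ij}z_j-\theta_i,\qquad m_i=(1-2z_i)\,\phi_i .
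$$
We call $m_i$ the *margin* of bit $i$. There are two kinds of instruction.

- The *toggle* $t_i$ fails if $m_i<0$, flips $z_i$ if $m_i=0$, and does nothing if $m_i>0$.
- The *check* $c_i$ fails unless $m_i>0$, and changes nothing.

A *run* is an infinite execution without failure, for some $\theta$ and some initial state.

To realize a machine, take one copy of $H$, called a *cell*, for each bit. When $J_{ij}>0$, join cells $i$ and $j$ by the matrix $M_{J_{ij}}$. Replace $t_i$ by the block consisting of cell $i$, and $c_i$ by a block consisting of one node of that cell. The graph and the blocks satisfy the restrictions of the case considered.

**Lemma 4.** *Every run is reproduced, for suitable thresholds, by a trajectory in which cell $i$ has state $(2z_i-1)\gamma$. Conversely, if the network has a non-constant periodic trajectory for some thresholds, then the machine has a non-constant run.*

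*Proof.* We start with the converse. Every block lies within a cell, so by (1) the energy never increases. On a periodic trajectory it is constant. Hence equality holds in (1) at every step, and $\eta$ is either zero or $\pm\gamma$ on one cell. In particular, a block consisting of one node never changes anything.

Call a cell *active* if it ever flips. Its state is then always of the form $(2z_i-1)\gamma$. For an inactive cell, put $z_i=0$ and $\theta_i=-1$, so that its margin is always positive. On an active cell $i$, the vector $Wx-b$ equals
$$
-(2z_i-1)\gamma-2\sum_jJ_{ij}z_j\,\gamma+\kappa_i ,
$$
where the vector $\kappa_i$ does not depend on time. When the cell flips, equality in (1) forces this expression to equal $-(2z_i-1)\gamma$. So $\kappa_i=2\theta_i\gamma$ for an integer $\theta_i$. At all times, every node $v$ of the cell then satisfies
$$
x_v(Wx-b)_v=2m_i-1. \tag{4}
$$
All nodes of the cell are unhappy if $m_i\le0$, and none is otherwise. A flip with $m_i<0$ would make (1) strict. So the trajectory follows the instructions without failure.

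For the first assertion, choose $b$ so that $\kappa_i=2\theta_i\gamma$ on every cell, and apply (4). ∎

**Remark 2.** The one-bit program $t_1c_1$ has no non-constant run, since a flip leaves margin zero. So the triangle of case (a) is strongly stable for $(V,\{v\})$, although its index is $0$. The instability clauses of [7, Corollaries 1 and 2] should therefore be read as asserting that unstable examples exist. They do not hold for every periodic scheme containing such a block.

### 5.2. Registers

Group the bits into at least two *registers*. A register $K$ contains three bits $p,q,o$, and one *port* for each other register. The port of $K$ for $K'$ and the port of $K'$ for $K$ are *partners*. Put $J=2$ between distinct bits of a register, $J=1$ between partners, and $J=0$ otherwise. Let $z_i^*$ be the value of the partner of $i$, or $0$ if $i$ is not a port.

For $i\in K$, the *move* $s_i$ consists of $t_jt_j$ for every $j\in K$, followed by $t_i$. Flipping $j$ does not change $\phi_j$, so the pair $t_jt_j$ restores the state and only verifies that $m_j\ge0$. Our program will consist of moves and checks, and we observe the state only between them. Words are executed from left to right.

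**Lemma 5.** *In any run, each register $K$ has an integer $N_K$ such that*
$$
a=N_K-\sum_{i\in K}z_i
$$
*always lies in $\{0,1\}$. Fix such an integer. Call $a$ the* hand *of $K$, and call $i\in K$* free *when $\theta_i=2N_K-2+z_i^*$. Then:*

1. *if $i$ is free, $s_i$ exchanges $z_i$ and $a$, and the margin of $i$ is $2$ if $z_i=a$ and $0$ otherwise;*
2. *if $i$ is not free, $s_i$ has no effect.*

*Proof.* Suppose two successive changes in $K$ raise bit $i$ and then bit $j$. Before the first, $z_j=0$, and the move $s_i$ verifies that $\phi_j\ge0$. By the time of the second, $\phi_j$ has gained $2$ from $i$ and lost at most $1$ from the partner of $j$. So $\phi_j>0$, and $j$ cannot flip. Symmetrically, two successive changes cannot both lower a bit. This proves that $N_K$ exists.

We now have
$$
\phi_i=2(1-a-z_i)+(2N_K-2+z_i^*-\theta_i).
$$
If $i$ is free, the second term vanishes, which gives the first assertion. Any move that changes $z_i$ needs $z_i\ne a$, since $a$ must stay in $\{0,1\}$. The first term then vanishes, so $\phi_i=0$ forces $i$ to be free. ∎

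Moves on free bits of a register are thus transpositions with a common point, the hand. In particular, $(s_js_k)^3$ has no effect when $j$ and $k$ are both free. Put
$$
[j,k]=s_js_ks_js_ks_j\qquad(j,k\in K).
$$
This word acts as $s_k$ if $j$ and $k$ are free, and has no effect if $j$ is not free. Both statements include the case $j=k$.

For a word $\omega$ in moves, the *test* $\langle\omega\mid i\rangle$ executes $\omega$, then $c_i$, then the moves of $\omega$ in reverse order. In a run, two identical consecutive moves cancel, so every test restores the state.

### 5.3. The reduction

*Proof of Theorem 3.* Take $\Pi$ and $A$ from Lemma 1. The program has three stages. As we describe them, we analyze an arbitrary non-constant run, with arbitrary $\theta$.

Call a register *awake* if one of its bits has margin zero in the initial state. Some register is awake, since otherwise no toggle would ever flip a bit. Stages 1 and 2 consist of tests and checks, so in the first pass each of these starts from the initial state.

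*Stage 1: each register tests itself.* For each register $K$, execute
$$
\langle\,[j,i]\,[j,o]\mid i\,\rangle\qquad\text{for all }i,j\in K.
$$
Then check $o$ and every port of $K$.

Only bits of $K$ move during these tests, so the set of free bits of $K$ does not change. If some $j\in K$ is not free, its tests check every bit of $K$ in the initial state, and so $K$ is not awake. Hence all bits of an awake register are initially free.

In an awake register, the final checks show that $o$ and all ports initially equal the hand. Call a bit or the hand *empty* when it has this common initial value, and *occupied* otherwise. A free bit of margin zero differs from the hand, so at least one of $p,q$ is initially occupied.

*Controlled moves.* Let $f\in K$ and $g\in K'$ be partners. Let $k$ be one of the bits $p,q,o$ of $K$, and let $r$ be one of the bits $p',q'$ of $K'$. Define
$$
s_k^{\,r}=(s_rs_gs_r)\,(s_fs_k)^3\,(s_rs_gs_r).
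$$
Suppose that $K$ is awake and that all ports of the machine have their initial values.

If $K'$ is awake, the first factor exchanges $z_r$ and $z_g$. When $r$ was empty, $f$ remains free and the middle factor has no effect. When $r$ was occupied, $f$ is no longer free and the middle factor acts as $s_k$. In both cases $f$ ends with its initial value, so $g$ is free and the last factor restores $K'$. Thus $s_k^{\,r}$ acts as $s_k$ if $r$ is occupied, and has no effect otherwise.

If $K'$ is not awake and is in its initial state, its margins are nonzero and the first factor does nothing. The middle factor then restores the state, and the last factor does nothing. So $s_k^{\,r}$ has no effect.

*Stage 2: the registers test one another.* For every ordered pair of distinct registers $K,K'$, execute
$$
\langle\,s_k^{\,p'}s_k^{\,q'}s_k\mid o\,\rangle\qquad\text{for }k=p,q,
$$
where $p,q,o\in K$ and $p',q'\in K'$.

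Let $K$ be awake and choose $k$ occupied. Suppose that $K'$ is not awake, or that both $p'$ and $q'$ are occupied. Then the word acts as $s_k$. It leaves the hand of $K$ occupied while $o$ is empty, so the check fails. Therefore $K'$ is awake, and exactly one of $p',q'$ is occupied. Exchanging the roles of $K$ and $K'$ gives the same conclusion for $K$.

The initial state is therefore *standard*, meaning that all bits are free, all hands, ports and bits $o$ are empty, and exactly one of $p,q$ is occupied in each register. The *value* of a register is $1$ if $p$ is occupied and $0$ otherwise.

*Stage 3: the computation.* In a standard state, $c_p$ succeeds exactly when the register has value $0$. The word
$$
s_p\,s_o\,s_q\;\,s_o\;\,s_q\,s_o\,s_p
$$
exchanges the contents of $p$ and $q$, and so negates the value. The word has no effect if its middle letter is omitted, or if the six other letters are omitted. Replacing the middle letter by $s_o^{\,p'}$ therefore gives a NOT controlled by $K'$. If the six other letters are also controlled by a third register, we obtain a Toffoli gate. All these operations preserve standard states.

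Use two arrays $X,Y$ of $d$ registers, a flag register, and polynomially many work registers. By Bennett's compute–copy–uncompute method [13], our gates can add the output of any given circuit to a register modulo $2$, using work registers that start and end at $0$. Stage 3 does the following:

1. check that every register outside $X$ has value $0$;
2. add the indicator of $X\notin A$ to the flag, and check that the flag is $0$;
3. add $\Pi(X)$ to $Y$, and then add $\Pi^{-1}(Y)$ to $X$;
4. exchange $X$ and $Y$ using controlled NOT gates.

So every pass of the program verifies that $X\in A$, replaces $X$ by $\Pi(X)$, and ends in a standard state. A non-constant run thus yields an orbit inside $A$. By Lemma 4, if there is no such orbit, the graph is strongly stable.

*An orbit inside $A$ gives instability.* Take $\theta=0$. In each register, set exactly one of $p,q$ to $1$ and all other bits to $0$. Do this so that $X$ holds a point of the orbit and all other registers have value $0$.

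As long as no two coupled bits are both $1$, all margins are nonnegative, and a toggle flips a bit exactly when all bits coupled to it are $0$. This is the familiar toggling of independent sets [14], and it preserves that condition. Hence no toggle fails. The two assertions of Lemma 5 hold with $N_K=1$, a bit is free exactly when $z_i^*=0$, and the initial state is standard.

It remains to see that no check fails. In Stage 1, the word $[j,i][j,o]$ acts as $s_is_o$, which leaves both $i$ and the hand empty. The final checks of that stage succeed in every standard state. In Stage 2, exactly one of the two controlled moves acts as $s_k$, so the whole word has no effect and $c_o$ succeeds. The checks of Stage 3 succeed because the orbit lies in $A$.

We have obtained a run. Since $\Pi$ has no fixed point, $X$ changes in every pass, and by Lemma 4 the graph is unstable. The graph and the scheme are computable in polynomial time. ∎

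## 6. Discussion

For disjoint blocks, stability is decided one block at a time by the stability index. For overlapping blocks, the index condition remains sufficient, but an exact criterion must be able to decide every problem in PSPACE. In particular, for graphs with positive loops, the forbidden-subgraph description proposed in [7] for blocks of size three is valid for block-sequential schemes. It has no polynomial-time extension to all periodic schemes unless $\mathrm P=\mathrm{PSPACE}$.

Three questions remain open. Theorem 2 uses three blocks, and we do not know the complexity for two overlapping blocks. We also do not know whether two updates per node suffice for hardness when every node has a positive loop. Finally, the scheme of Theorem 1 is exponentially long, and we do not know whether one of polynomial length exists.
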